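# TOTAL VARIATION DECODING IMPROVES THE RATE OF WAVELET COMPRESSION FOR PIECEWISE SMOOTH IMAGES WITH CURVED EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error made when a wavelet code is decoded by minimizing the total variation among all images having that code. Images are functions on the torus. The wavelets are separable, compactly supported and sufficiently regular, which allows the 9/7 pair of JPEG2000. Consider a piecewise $C^2$ image with jumps bounded below and no cusps, quantized with a single step $\Delta$. The standard decoder has squared error at least $c\Delta$. On the same code, minimizing the total variation with a fixed smoothing gives $o(\Delta)$ if the edges have irrational slope almost everywhere. It gives $O(\Delta^{1+\gamma})$ for every $\gamma<1/16$ if their curvature does not vanish. On the family of vertical strips, no decoder gains a power of $\Delta$. We then let the step depend on the level, and consider piecewise constant images with disjoint closed $C^s$ edges, where the integer $s\ge2$ is at most the number of vanishing moments. Total variation decoding then gives the squared error $O((\log R/R)^s)$ from $R$ bits, which is optimal among all codes up to the logarithm.

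**Key words.** total variation minimization, $l^\infty$-constraints, wavelet compression, consistent reconstruction, rate-distortion bounds, equidistribution.

**AMS subject classifications.** 94A08, 42C40, 41A25, 65K10, 68U10

## 1. Introduction.

A wavelet coder replaces each coefficient $c_\lambda(u)$ of an image $u$ by a quantization cell $I_\lambda$ that contains it. This paper concerns the accuracy of the decoder that solves

$$\inf_{v,\ c_\lambda(v)\in I_\lambda\ \forall\lambda} J_\mu(v),\qquad J_\mu(v)=\int\sqrt{|\nabla v|^2+\mu^2}. \tag{1.1}$$

The functional $J_0$ is the total variation, and $J_\mu$ with $\mu>0$ is one of its usual smoothings.

Weiss, Blanc-Féraud and Aubert [24] gave a fast scheme for total variation minimization under these constraints. They observed that it removes the oscillations near edges, and that smoothing improves the result. Related decoders appear in [22, 16, 8, 1, 3]. A basic question remains: is a solution of (1.1) closer to $u$, in order of magnitude, than the output of the standard decoder?

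To our knowledge, the best available guarantee does not separate the two. For a step $\Delta$, the interpolation inequality of Cohen, DeVore, Petrushev and Xu [11] gives the squared error $O(\Delta)$, which the standard decoder also achieves. The statistical rates of [14] rest on an inequality of this type. For images with edges, $O(\Delta)$ means $R^{-1}$ for $R$ bits, up to logarithms. Better exponents have been obtained by building geometry into the coder, with curvelets [5], bandelets [19] or surflets [9].

We show that the exponent can be improved by the decoder alone. For piecewise smooth images with curved edges, problem (1.1) with a fixed $\mu>0$ gains a power of $\Delta$ on the unmodified code. The reason is that the coefficients along an edge are nearly samples of a single function of one variable. The sampling points are dense when the slope of the edge is irrational. Some coefficients therefore fall just above a threshold and others just below, and two such inequalities almost make an equality. Minimizing $J_\mu$ propagates this information along the edge. We also show that, for piecewise constant images with disjoint smooth closed edges, a suitable choice of steps makes (1.1) optimal up to a logarithm.

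Several of the ideas come from elsewhere. The benefit of consistent reconstruction for oversampled signals is due to Thao and Vetterli [21]. Here the transform is not redundant, and the oversampling comes from the edge. The arithmetic of digitized lines is classical [15]. We use Bregman distances as in [4], certificates with a quadratic peak as in [6, 17], and a truncation argument of Ledoux [18].

The closest recovery results concern other data. Holler and Wirth [17] recover images with axis-parallel edges from Fourier coefficients by anisotropic total variation. De Castro, Duval and Petit [13] prove stability of shapes at low noise under a non-degenerate source condition. Cohen, Mula and Somacal [12] recover binary images to high order from cell averages by local fitting. In one dimension, Chaisinthop and Dragotti [7] combine a linear wavelet coder with a parametric decoder.

The paper is organized as follows.

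- Section 2 contains the notations and definitions.
- Section 3 states the two theorems.
- Section 4 treats the standard decoder and the classical estimate.
- Section 5 proves the result for a single quantization step.
- Section 6 proves the result for piecewise constant images.
- Section 7 discusses the hypotheses and the computation of the decoder.

## 2. Notations and definitions.

### 2.1. Notations.

Images are functions on $\mathbb T=\mathbb R^2/\mathbb Z^2$. We refer to [2] for the coarea formula, slicing and traces in $BV$. For $v\in BV(\mathbb T)$ and $\mu\geq0$, let $\mathbf Dv$ be the $\mathbb R^3$-valued measure $(Dv,\mu\,dx)$. We set

$$J_\mu(v)=|\mathbf Dv|(\mathbb T),\qquad J(v)=J_0(v)=|Dv|(\mathbb T).$$

The original image is $u$, the decoded image is $v$, and $e=v-u$. We denote by $\chi_\rho=\rho^{-2}\chi(\cdot/\rho)$ a smooth, even, nonnegative mollifier supported in the ball of radius $\rho$.

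We fix a compactly supported biorthogonal wavelet Riesz basis [10], with analysis functions $\varphi,\psi$ and synthesis functions $\tilde\varphi,\tilde\psi$. **Throughout the paper, $\varphi,\psi$ are $C^1$, $\tilde\varphi,\tilde\psi$ are Lipschitz, and $\psi,\tilde\psi$ have $m\ge2$ vanishing moments.** This holds for the Daubechies wavelets with $m\ge3$, and for the 9/7 pair with $m=4$ [23].

Let $\Psi^1=\psi\otimes\varphi$, $\Psi^2=\varphi\otimes\psi$ and $\Psi^3=\psi\otimes\psi$. They are supported in a ball $B(0,A)$ with $A\geq1$. The functions $\psi_\lambda$ of level $j\ge0$ are the periodizations of $2^j\Psi^i(2^jx-k)$. We add the constant $1$ to this family and define $\tilde\psi_\lambda$ in the same way. With $c_\lambda(w)=\int w\psi_\lambda$, we have $w=\sum_\lambda c_\lambda(w)\tilde\psi_\lambda$ in $L^2$.

The positive constants $c,C$ may depend on the wavelets, on $u$, on $\mu$ and on the exponents in the statements. They never depend on $\Delta$ or $v$. The step $\Delta$ is always assumed small enough.

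### 2.2. Definitions.

**DEFINITION 2.1 (Code of step $\Delta$).** *Fix $a\in[1/2,1]$. The thresholds $\pm(a+k)\Delta$, $k=0,1,\dots$, cut $\mathbb R$ into closed cells. The code of $u$ records the cell $I_\lambda$ containing $c_\lambda(u)$, ties being broken toward zero. We set*

$$K=\{v\in BV(\mathbb T),\ c_\lambda(v)\in I_\lambda\text{ for all }\lambda\}.$$

The value $a=1/2$ is rounding, and $a=1$ is the dead-zone quantizer. Every $v\in K$ satisfies $|c_\lambda(e)|\le2\Delta$. Problem (1.1) has a solution by compactness in $BV$.

**DEFINITION 2.2 (Cartoon).** *Let $\Gamma$ be a nonempty finite union of compact, simple, regular $C^2$ arcs. Two arcs may meet only at common endpoints, where they make a nonzero angle. A cartoon with edge set $\Gamma$ is a function $u\in C^2(\mathbb T\setminus\Gamma)$ such that $u$, $\nabla u$ and $\nabla^2u$ are bounded, and whose jump across each arc is at least $b_0>0$ in absolute value.*

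Corners and junctions are allowed. We denote by $\nu$ the unit normal pointing to the larger trace $u^+$, by $\tau$ a unit tangent, and by $b=u^+-u^-\ge b_0$ the jump.

**DEFINITION 2.3 (Curved edges).** *Let $0<\kappa<1$. The edge set is $\kappa$-curved if $\mathcal H^1\{y\in\Gamma,\ \nu(y)\in E\}\le C|E|^\kappa$ for every Borel subset $E$ of the unit circle.*

If the curvature does not vanish, this holds for every $\kappa<1$. If the arcs are smooth and their curvature has finitely many zeros, of order at most $l\geq 1$, it holds with $\kappa=1/(l+1)$. In particular it holds for some $\kappa$ when the arcs are analytic and none is a segment.

## 3. Presentation of the results.

### 3.1. A single quantization step.

**THEOREM 3.1.** *Let $u$ be a cartoon and fix $\mu>0$. If $u$ is piecewise constant, $\mu=0$ is also allowed. Let $v\in K$ satisfy*

$$J_\mu(v)\le J_\mu(u)+\sqrt\Delta. \tag{3.1}$$

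*The following estimates hold as $\Delta\to0$, uniformly in $v$.*

1. *If the tangent to $\Gamma$ has finite irrational slope $\mathcal H^1$-almost everywhere, then $\|v-u\|_2^2=o(\Delta)$.*
2. *If $\Gamma$ is $\kappa$-curved, then*
$$\|v-u\|_2^2\le C\Delta^{1+\frac{\kappa}{8(1+\kappa)}}.$$
3. *Suppose that $\Gamma$ is $\kappa$-curved and consists of disjoint closed $C^4$ curves, that $u$ is piecewise constant, that $\mu=0$ and that $J(v)\le J(u)+\Delta$. Then*
$$\|v-u\|_2^2\le C\Delta^{1+\frac{\kappa}{4(1+\kappa)}}.$$

Since $u\in K$, every solution of (1.1) satisfies (3.1), and so does every feasible $\sqrt\Delta$-solution. The code takes $R=O(\Delta^{-1}\log(1/\Delta))$ bits (Proposition 4.1). For nonvanishing curvature, the squared error is thus $O(R^{-1-\gamma})$ for every $\gamma<1/16$.

### 3.2. Steps depending on the level.

Let $h=2^{-j_1}$. The *truncated code of order $s$* quantizes the mean and the levels $j<j_1$ with the step $\Delta=h^{2s}$. It discards the other levels, for which $I_\lambda=\mathbb R$.

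**THEOREM 3.2.** *Let $s$ be an integer with $2\le s\le m$. Let $u$ be a piecewise constant cartoon whose edges are disjoint closed $C^s$ curves. Its truncated code takes $O(h^{-1}\log(1/h))$ bits. If $v\in BV(\mathbb T)$ is consistent with this code and $J(v)\le J(u)+h^{2s-2}$, then*

$$\|v-u\|_1+\|v-u\|_2^2\le Ch^s.$$

*A budget of $R$ bits therefore gives the squared error $O((\log R/R)^s)$. This bound is uniform on the class*

$$\mathcal F_s=\{\mathbf 1_{\{g(x_1)<x_2<3/4\}},\ g\text{ periodic},\ \|g-1/4\|_{C^s}\le1/8\},$$

*on which any coder and decoder using $R$ bits have worst-case squared error at least $cR^{-s}$.*

### 3.3. Summary.

TABLE 3.1. *Squared $L^2$ errors of the two decoders on the same code.*

| Code | Image | Standard decoder | Problem (1.1) |
|---|---|---|---|
| Step $\Delta$ | Cartoon, irrational slope a.e. | $\ge c\Delta$ | $o(\Delta)$, with $\mu>0$ |
| Step $\Delta$ | Cartoon, nonvanishing curvature | $\ge c\Delta$ | $O(\Delta^{1+\gamma})$, $\gamma<1/16$, with $\mu>0$ |
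| Step $\Delta$ | Piecewise constant, disjoint closed $C^4$ edges, nonvanishing curvature | $\ge c\Delta$ | $O(\Delta^{1+\gamma})$, $\gamma<1/8$, with $\mu=0$ |
| Truncated | Piecewise constant, disjoint closed $C^s$ edges, $2\le s\le m$ | $\ge ch$ | $O(h^s)$, with $\mu=0$ |

## 4. Classical estimates.

### 4.1. The standard decoder.

The standard decoder returns $\hat u=\sum\hat c_\lambda\tilde\psi_\lambda$. Here $\hat c_\lambda=0$ if $0\in I_\lambda$, and $\hat c_\lambda$ is any point of $I_\lambda$ otherwise. The following facts are well known.

**PROPOSITION 4.1.** *The code of step $\Delta$ of a cartoon takes $O(\Delta^{-1}\log(1/\Delta))$ bits, and $\|\hat u-u\|_2^2\ge c\Delta$. For the truncated code, $\|\hat u-u\|_2^2\ge ch$.*

*Proof.* At level $j$, the supporting balls of $O(2^j)$ wavelets meet $\Gamma$, and their coefficients are $O(2^{-j})$. The other coefficients are $O(8^{-j})$ by the vanishing moments. So $O(1/\Delta)$ cells do not contain zero, and all have $2^j\le C/\Delta$. The position and value of each take $O(\log(1/\Delta))$ bits.

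We have $|\hat c_\lambda|\le3|c_\lambda(u)|\le C2^{-j}$. Level $j$ thus contributes at most $C2^j$ to the Lipschitz constant of $\hat u$, which is at most $C/\Delta$. Let $y$ run over a fixed interior subarc and let $0<n<c\Delta$. Between the points $y\pm n\nu$, the function $u$ varies by at least $3b_0/4$ and $\hat u$ by at most $b_0/4$. The error is at least $b_0/4$ at one of the two points, and we integrate in $(y,n)$. For the truncated code the Lipschitz constant is at most $C/h$. □

### 4.2. An interpolation inequality.

**LEMMA 4.2.** *Let $e\in L^2(\mathbb T)$ satisfy $|c_\lambda(e)|\le2\Delta$ for all $\lambda$. Then*

$$\|e*\chi_\rho\|_\infty\le C_0\Delta/\rho\qquad(0<\rho\le1). \tag{4.1}$$

*If moreover $e=e_1+e_2$ with $e_1\in L^2$ and $e_2\in BV$, then*

$$\|e\|_2^2\le C\left(\|e_1\|_2^2+\Delta J(e_2)+\Delta^2\right). \tag{4.2}$$

The proof follows [18] and is deferred to the appendix. Taking $e_1=0$ gives the classical bound $O(\Delta)$ for (1.1). To improve it, we must put the neighborhood of the edges in $e_1$ and show that $\|e_1\|_2^2$ is much smaller than $\Delta$. We do this by using the positions of the thresholds.

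## 5. A new estimate for a single quantization step.

In this section $u$, $\mu$ and $v$ are as in Theorem 3.1.

### 5.1. What does a small energy imply?

Set $\rho=\sqrt\Delta$. Remove from each arc its two end pieces of length $C_*\rho$, and let $\mathcal N$ be the set of points $y+n\nu(y)$ with $|n|<3\rho$ and $y$ on what remains. The angles between arcs are nonzero. For a large fixed $C_*$, these tubes are therefore embedded, disjoint, and meet no other part of $\Gamma$. We extend $\nu$ to $\mathcal N$ by making it constant along normals. Its gradient is bounded.

Let $\Gamma'$ be obtained by removing end pieces of length $(C_*+3)\rho$, and let $\mathcal N'$ be the tube of half-width $\rho$ over $\Gamma'$. Finally let $F=\{x,\ \operatorname{dist}(x,\Gamma)>4\rho\}$.

We set $\beta=\Delta$ under the hypotheses of part 3 of the theorem, and $\beta=\sqrt\Delta$ otherwise.

**LEMMA 5.1.** *We have*

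$$|De|(F)\le C\Delta^{1/4}, \tag{5.1}$$

$$|Dv|(\mathbb T\setminus F)\le\int_\Gamma b\,d\mathcal H^1+C\Delta^{1/4}, \tag{5.2}$$

$$\int_{\mathcal N'}\left(|Dv|-\nu\cdot Dv\right)\le C\beta. \tag{5.3}$$

*Proof.* Define a unit field $\zeta_0:\mathbb T\to\mathbb R^3$ by $\zeta_0=(\nu,0)$ on $\mathcal N$, and by

$$\zeta_0=\frac{(\nabla u,\mu)}{\sqrt{|\nabla u|^2+\mu^2}}$$

elsewhere. When $\mu=0$, the second formula is replaced by $(0,0,1)$. This field has bounded gradient outside $\Gamma\cup\partial\mathcal N$, a set of bounded length. Hence $|D\zeta_0|(\mathbb T)\le C$.

Let $\zeta=\zeta_0*\chi_\rho$. Then $|\zeta|\le1$, and $|\zeta-\zeta_0|\le C\rho$ on $F\cup\mathcal N'$. The direction of $\mathbf Du$ is $\zeta_0$ on $F\cup\Gamma'$, and the rest of $\mathbb T$ has $|\mathbf Du|$-measure $O(\rho)$. Thus

$$\int\zeta\cdot\mathbf Du\ge J_\mu(u)-C\rho.$$

Let $z_0$ denote the first two components of $\zeta_0$. By (4.1),

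$$\left|\int\zeta\cdot(\mathbf Dv-\mathbf Du)\right|=\left|\int(e*\chi_\rho)\,d(\operatorname{div}z_0)\right|\le C\Delta/\rho=C\rho.$$

By (3.1), the nonnegative measure $|\mathbf Dv|-\zeta\cdot\mathbf Dv$ therefore has mass $O(\rho)$. Since $J_\mu(v)\le C$, we get

$$\int_{F\cup\mathcal N'}\left(|\mathbf Dv|-\zeta_0\cdot\mathbf Dv\right)\le C\rho. \tag{5.4}$$

As $|Dv|\le|\mathbf Dv|$, this gives (5.3) with $\beta=\sqrt\Delta$.

Write $\mathbf Dv=\theta|\mathbf Dv|$ with $|\theta|=1$. Then (5.4) gives $\int_F|\theta-\zeta_0|^2|\mathbf Dv|\le C\rho$. For $x\in F$ and $(p,q)\in\mathbb R^2\times\mathbb R$, let $\Pi_x(p,q)=p-q\nabla u(x)/\mu$, or $\Pi_x(p,q)=p$ if $\mu=0$. These linear maps are uniformly bounded. They send $\zeta_0$ to $0$ and $\mathbf Dv$ to $De$. Hence

$$|De|(F)\le C\int_F|\theta-\zeta_0|\,|\mathbf Dv|\le C\sqrt\rho,$$

which is (5.1). Next,

$$|Dv|(\mathbb T\setminus F)\le J_\mu(v)-|\mathbf Dv|(F)\le|\mathbf Du|(\mathbb T\setminus F)+\rho+|De|(F).$$

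The first term on the right is $\int_\Gamma b+O(\rho)$, which proves (5.2).

Under the hypotheses of part 3, there is a fixed $C^3$ field $z$ with $|z|\le1$ and $z=\nu$ near $\Gamma$. The vanishing moments give $|\int\tilde\psi_\lambda\operatorname{div}z|\le C8^{-j}$, which is summable over $\lambda$. So $|\int e\operatorname{div}z|\le C\Delta$. Since $\int z\cdot Du=J(u)$, we obtain $\int(|Dv|-z\cdot Dv)\le C\Delta$. This is (5.3) with $\beta=\Delta$. □

### 5.2. How can thresholds detect a blurred edge?

For a unit vector $\nu$ and one of the wavelets $\Psi=\Psi^i$, let

$$\Theta(t)=\int_{\{X\cdot\nu>t\}}\Psi(X)\,dX.$$

This is the response of the wavelet to a straight edge. It vanishes outside $[-A,A]$. Since $\Theta'(t)=-\int\Psi(t\nu+\xi\tau)\,d\xi$, it depends continuously on $\nu$ in the $C^2$ norm.

**LEMMA 5.2.** *There are $\epsilon_0>0$, $c_1\in(0,1/2]$ and $C$, depending only on the wavelets, with the following property. Let $\nu$ be a unit vector, and let $\mathcal T\subset\mathbb R$ meet every closed interval of length $\epsilon_0$. Then for $\Psi=\Psi^1$ or $\Psi=\Psi^2$ there are points $t_1,\dots,t_4$ and weights $|w_i|\le C$ such that*

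$$\Theta(t_i)\in\mathcal T,\qquad|\Theta'(t_i)|\ge c_1,$$

*and such that $Z(n)=\sum_iw_i\Theta(t_i+n)$ satisfies*

$$Z(0)=1,\qquad Z(n)\le1-c_1\min(n^2,1)\quad(n\in\mathbb R). \tag{5.5}$$

*Proof.* By compactness of the circle it suffices to work near a fixed $\nu$. Suppose $\nu_1\ne0$ and take $\Psi^1$, the other case being symmetric. The Fourier transform of $-\Theta'$ is $\omega\mapsto\hat\psi(\omega\nu_1)\hat\varphi(\omega\nu_2)$. This is a product of two nonzero entire functions, so $\Theta\not\equiv0$. Let $\Omega=\{\Theta'\ne0\}$.

Let $M$ be a value of $\Theta$ of largest modulus. Let $t_1$ and $t_2$ be the smallest and largest points where $\Theta=M$. Both belong to $\overline\Omega$. The function

$$Z_0(n)=\frac{\Theta(t_1+n)+\Theta(t_2+n)}{2M}$$

satisfies $Z_0(0)=1$ and $Z_0(n)<1$ for $n\ne0$.

The vectors $(\Theta'(t),\Theta''(t))$, $t\in\Omega$, span $\mathbb R^2$. Otherwise $\Theta'$ would be a nonzero exponential on a component of $\Omega$, and could not vanish at its ends. So there are $t_3,t_4\in\Omega$ and a combination $Z_1$ of $\Theta(t_3+\cdot)$ and $\Theta(t_4+\cdot)$ with $Z_1'(0)=0$ and $Z_1''(0)=-1$. For small $\epsilon>0$, the function $Z=Z_0+\epsilon Z_1$ satisfies

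$$Z'(0)=0,\qquad Z''(0)<0,\qquad Z(n)<Z(0)\text{ for }n\ne0. \tag{5.6}$$

Indeed $Z_1\le Z_1(0)$ in a neighborhood of $0$, and $Z_0$ stays away from $1$ outside that neighborhood.

Since $Z$ has compact support, (5.6) implies $Z(0)>0$ and $Z(0)-Z(n)\ge c\min(n^2,1)$. These properties persist, with uniform constants, under small $C^2$ perturbations that have uniformly bounded support and preserve $Z'(0)=0$. After a small change of the $t_i$ or of $\nu$, we can restore $Z'(0)=0$ by a small change of $w_3$, because $\Theta'(t_3)\ne0$.

We first move $t_1$ and $t_2$ slightly into $\Omega$. Now $\Theta'\ne0$ at all four points. If $\epsilon_0$ is small, the intermediate value theorem allows a further small move that achieves $\Theta(t_i)\in\mathcal T$, for every nearby direction. We finally divide by $Z(0)$. □

### 5.3. How close do the wavelets come to these positions?

Let $N$ be a large integer and $L=8N$. If $|\nu_1|\ge|\nu_2|$, set $\alpha=\nu_2/\nu_1$, and otherwise exchange the coordinates. Define

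$$q_N(\nu)=\min\{q\ge1,\ \operatorname{dist}(q\alpha,\mathbb Z)\le1/N\},\qquad\delta(N)=\int_\Gamma\frac{d\mathcal H^1}{q_N(\nu)}.$$

Dirichlet's theorem gives $q_N\le N$. In particular $1/L\le C\delta(N)$.

**LEMMA 5.3.** *Let $Y\in\mathbb R^2$. Every closed interval of length $3/q_N(\nu)$ contained in $[-A-1,A+1]$ contains a number $t(k)=(Y-k)\cdot\nu$, with $k\in\mathbb Z^2$ and $|(Y-k)\cdot\tau|<L/2-A$.*

*Proof.* Assume $|\nu_1|\ge|\nu_2|$. Let $q=q_N(\nu)$ and $|q\alpha-p|\le1/N$. By minimality, $p$ and $q$ are coprime. Take $k_2=\lceil Y_2\rceil+i$ with $0\le i<q$. Then $|i\alpha-ip/q|\le1/q$. So every point of $\alpha\lceil Y_2\rceil+\mathbb Z/q$ is within $1/q$ of some $k_1+\alpha k_2$. These numbers thus meet every closed interval of length $3/q$, and so do the numbers $t(k)=Y\cdot\nu-\nu_1(k_1+\alpha k_2)$.

Finally $|Y_2-k_2|\le N$, $|t(k)|\le A+1$ and $|\tau_2|\ge1/\sqrt2$. This gives $|(Y-k)\cdot\tau|\le\sqrt2(N+A+1)<4N-A$. □

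### 5.4. The estimate in one window.

Let $\Lambda=2/(b_0\epsilon_0)$, and let $r=2^{-j}$ satisfy $\Lambda\Delta\le r<2\Lambda\Delta$. Let $H=2A+2$. From now on we assume

$$N\ge N_0,\qquad N\sqrt\beta\le c_0, \tag{5.7}$$

with $N_0$ large and $c_0$ small. Constants do not depend on $N$. Since $\Delta\le\beta$, the quantity $L^2r\le CN^2\beta$ is small, and $\rho+Lr\le C/L$. We set

$$\eta=\delta(N)+N\sqrt\beta+\Delta^{1/4}\le C.$$

Cut each arc of $\Gamma'$ into consecutive pieces of length $(L+1)r$, and discard the incomplete pieces at the ends. By averaging over the offset of the subdivision, we can choose it so that the midpoints $y$ satisfy

$$\sum_y\frac{Lr}{q_N(\nu(y))}\le\delta(N). \tag{5.8}$$

To each midpoint $y$, with normal $\nu_y$, tangent $\tau_y$ and jump $b_W=b(y)$, we attach the window

$$W=\{y+r(\xi\tau_y+n\nu_y),\ |\xi|<L/2,\ |n|<H\}.$$

The point of parameters $(\xi,n)$ lies within $CL^2r^2\le r/10$ of the point whose tubular coordinates from $y$ are $(r\xi,rn)$. The windows therefore lie in $\mathcal N'$ and have disjoint closures. Each contains an arc of length $(L-1)r$. So they cover $\Gamma$ except for a length $O(1/L)$.

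For numbers $X_W$ we write $\langle X\rangle=\sum_WLrX_W$. Since $b$ is Lipschitz along the arcs,

$$\langle b\rangle\ge\int_\Gamma b\,d\mathcal H^1-C/L. \tag{5.9}$$

We measure the variation of $v$ in a window, its misalignment and its tangential part by

$$M_W=\frac{|Dv|(W)}{Lr},\qquad B_W=\frac{|Dv|(W)-\nu_y\cdot Dv(W)}{Lr},\qquad T_W=\frac{|\tau_y\cdot Dv|(W)}{r}.$$

Clearly $\langle M\rangle\le C$. Every unit vector $\theta$ satisfies $1-\nu_y\cdot\theta\le2(1-\nu\cdot\theta)+|\nu-\nu_y|^2$. Hence (5.3) gives $\langle B\rangle\le C\beta+C(Lr)^2\le C\beta$. Also $(\tau_y\cdot\theta)^2\le2(1-\nu_y\cdot\theta)$, so $T_W\le L\sqrt{2M_WB_W}$ and $\langle T\rangle\le CL\sqrt\beta$. With (5.8), the quantities

$$\eta_W=\frac1{q_N(\nu_y)}+L^2r+T_W+B_W\quad\text{satisfy}\quad\sum_W Lr\,\eta_W\le C\eta. \tag{5.10}$$

Let $V(\xi,n)$ and $U(\xi,n)$ denote $v$ and $u$ in the coordinates of $W$. On $I=(-H,H)$ consider the mean profile and the ideal step,

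$$g(n)=\frac1L\int_{-L/2}^{L/2}V(\xi,n)\,d\xi,\qquad U_0(n)=u^-(y)+b_W\mathbf 1_{\{n>0\}}.$$

Slicing in the direction $\xi$ and the regularity of $u$ give

$$\int_I\operatorname*{ess\,sup}_\xi|V-g|\,dn\le T_W,\qquad\sup_\xi\int_I|U-U_0|\,dn\le CL^2r. \tag{5.11}$$

The derivative of $g$ is a measure $\sigma$ on $I$, with $|\sigma|(I)\le M_W$ and $\sigma(I)=M_W-B_W$. Its negative part therefore has mass at most $B_W/2$. The blur and displacement of the decoded edge are measured by

$$S_W=\int_I\min(n^2,1)\,d|\sigma|(n).$$

The main step is that both must be paid for in total variation.

**LEMMA 5.4.** *For every window,*

$$c_1S_W\le M_W-b_W+C\eta_W. \tag{5.12}$$

*Proof.* Let $d_W=3/q_N(\nu_y)+C_1L^2r$, where $C_1$ is fixed below. Let $d_1\in(0,1]$ be a constant with $d_1\|\Theta''\|_\infty\le c_1/2$ for all directions. We have $c_1S_W\le M_W/2$. So (5.12) is immediate if $M_W>2b_W$, and also if $d_W>d_1$, since then $b_W\le C\eta_W$. Assume that neither holds.

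Let $\mathcal T$ be the set of thresholds divided by $rb_W$. Its gaps are at most $2\Delta/(rb_0)\le\epsilon_0$. Lemma 5.2 for the direction $\nu_y$ provides $\Psi$, $t_i$, $w_i$ and $Z$.

Take $Y=y/r$, and let $k$ be as in Lemma 5.3. The wavelet $\psi_\lambda=r^{-1}\Psi(x/r-k)$ is supported in $W$ and has mean zero. Writing $g$ as a superposition of steps and using (5.11), we get

$$\frac{c_\lambda(u)}r=b_W\Theta(t(k))+O(L^2r),\qquad\frac{c_\lambda(v)}r=\Phi(t(k))+O(T_W), \tag{5.13}$$

where $\Phi(t)=\int_I\Theta(t+n)\,d\sigma(n)$. The function $\Phi$ is Lipschitz with constant $CM_W\le C$.

Fix $i$. By Lemma 5.3 there are $k$ and $k'$ with

$$t(k)\in[t_i+C_1L^2r,\ t_i+d_W],\qquad t(k')\in[t_i-d_W,\ t_i-C_1L^2r].$$

On $[t_i-d_W,t_i+d_W]$ we have $|\Theta'|\ge c_1/2$. If $C_1$ is large, (5.13) shows that the two corresponding coefficients of $u$ lie strictly on opposite sides of the threshold $rb_W\Theta(t_i)$. Since $v\in K$, one of the two coefficients of $v$ is at least this threshold and the other is at most this threshold. Using (5.13) again,

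$$|\Phi(t_i)-b_W\Theta(t_i)|\le C(T_W+d_W)\le C\eta_W.$$

Summing with the weights $w_i$ gives $\int Z\,d\sigma\ge b_W-C\eta_W$. On the other hand, (5.5) gives

$$\int Z\,d\sigma\le\int Z\,d|\sigma|+CB_W\le M_W-c_1S_W+CB_W.$$

The two inequalities prove (5.12). □

### 5.5. From the windows to the whole image.

**PROPOSITION 5.5.** *Under (5.7),*

$$\|v-u\|_2^2\le C\Delta\left(\delta(N)+N\sqrt\beta+\Delta^{1/4}\right)^{1/2}. \tag{5.14}$$

*Proof.*

**1. Summation.** Let $G$ be the complement of $F\cup\bigcup W$. By (5.2) and (5.9),

$$\langle M-b\rangle+|Dv|(G)\le C\eta.$$

Lemma 5.4 implies $(b_W-M_W)_+\le C\eta_W$. Summing this inequality and (5.12), and using (5.10), we obtain

$$\langle S\rangle+\langle|M-b|\rangle+|Dv|(G)\le C\eta. \tag{5.15}$$

We also have $|Du|(G)\le C(\rho+1/L)\le C\eta$.

Call a window *good* if $M_W\le2b_W$ and $T_W\le1$. Any other window satisfies

$$|De|(W)\le Lr(M_W+C)\le CLr\left(|M_W-b_W|+T_W\right).$$

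With (5.1) and (5.15), this gives

$$|De|\Big(\mathbb T\setminus\bigcup_{W\text{ good}}W\Big)\le C\eta. \tag{5.16}$$

**2. The error in a good window.** Let $a_W=g(-H^+)-u^-(y)$. Then

$$g(n)-U_0(n)-a_W=\int_I\left(\mathbf 1_{\{n'<n\}}-\mathbf 1_{\{0<n\}}\right)d\sigma(n')+(\sigma(I)-b_W)\mathbf 1_{\{n>0\}}.$$

This function is bounded by $M_W+b_W\le C$. Its $L^1$ norm is at most

$$\int_I|n|\,d|\sigma|+H|\sigma(I)-b_W|\le CE_W,$$

where

$$E_W=\sqrt{M_WS_W}+|M_W-b_W|+\eta_W.$$

By the Cauchy–Schwarz inequality and (5.15), $\langle E\rangle\le C\sqrt\eta$. By (5.11),

$$\int_I|V-U-a_W|\,dn\le CE_W\quad\text{for almost every }\xi. \tag{5.17}$$

For the $L^2$ norm we use

$$\iint|V-g|^2\le\int\operatorname*{ess\,sup}_\xi|V-g|\,dn\ \int\operatorname*{ess\,sup}_n|V-g|\,d\xi\le T_W\,L\,(T_W+2M_W).$$

In the second factor, the supremum was bounded by the mean plus the variation in $n$. On a good window the right side is at most $CLT_W$. The functions $U-U_0$ and $g-U_0-a_W$ are bounded, so their squared $L^2$ norms are controlled by their $L^1$ norms. Therefore

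$$\int_W|e-a_W|^2\le CLr^2E_W. \tag{5.18}$$

**3. Traces.** We estimate the inner trace of $V-U-a_W$ on the boundary of a good window. On the sides $\xi=\pm L/2$, its integral is at most $CE_W$ by (5.17).

On the side $n=H$, its integral is at most the $L^1$ norm plus the variation on the strip $H-1<n<H$. The $L^1$ norm is at most $CLE_W$. The variation of $U$ is $O(Lr)$, since the edge does not enter the strip. The variation of $V$ is at most

$$L\sigma((H-1,H))+LB_W\le L(S_W+B_W)\le CLE_W.$$

The side $n=-H$ is identical. In the original scale,

$$\int_{\partial W}|e-a_W|\,d\mathcal H^1\le CLrE_W. \tag{5.19}$$

**4. Conclusion.** Let $e_1=\sum_{W\text{ good}}(e-a_W)\mathbf 1_W$ and $e_2=e-e_1$. By (5.18), $\|e_1\|_2^2\le Cr\sqrt\eta$. The function $e_2$ is constant on each good window, so (5.16) and (5.19) give $J(e_2)\le C\sqrt\eta$. Since $r\le C\Delta$, inequality (4.2) gives (5.14). □

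### 5.6. Which length of window should be used?

*Proof of Theorem 3.1.* If $\alpha$ is irrational, then $q_N\to\infty$. Under the hypothesis of part 1, $\delta(N)\to0$ by dominated convergence. We apply (5.14) with $\beta=\sqrt\Delta$ and $N=\lceil\Delta^{-1/8}\rceil$.

Now let $\Gamma$ be $\kappa$-curved. For each $q$, the set of $\alpha\in[-1,1]$ with $\operatorname{dist}(q\alpha,\mathbb Z)\le1/N$ has measure $4/N$. The directions with $q_N\le Q$ thus have measure $O(Q/N)$. Splitting according to $2^i\le q_N<2^{i+1}$ gives

$$\delta(N)\le C\sum_{i\ge0}2^{-i}(2^i/N)^\kappa\le CN^{-\kappa}.$$

Take $N=\lceil\beta^{-1/(2(1+\kappa))}\rceil$, which satisfies (5.7). Each of the three terms in (5.14) is then $O(\beta^{\kappa/(2(1+\kappa))})$. Hence

$$\|v-u\|_2^2\le C\Delta\,\beta^{\frac\kappa{4(1+\kappa)}}.$$

The values $\beta=\sqrt\Delta$ and $\beta=\Delta$ give parts 2 and 3. □

## 6. A nearly optimal rate for piecewise constant images.

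Let $P$ be the projector that keeps the mean and the levels $j<j_1$. Its kernel is bounded by $Ch^{-2}$ and vanishes for $|x-y|\geq A'h$, where $A'$ depends only on the wavelets. Both $P$ and its adjoint $P^*$ locally reproduce the polynomials of degree less than $m$ [10]. Hence

$$|f-P^*f|(x)\le C\inf_{\deg p<m}\|f-p\|_{L^\infty(B(x,A'h))}. \tag{6.1}$$

If $v$ is consistent with the truncated code, then $\|Pe\|_\infty\le C\Delta/h=Ch^{2s-1}$. Moreover $(e-Pe)(x)$ is the integral of the kernel against $e(x)-e(y)$. So for every open set $O$,

$$\int_O|e|\le Ch\,|De|\big(O+B(0,A'h)\big)+Ch^{2s-1}. \tag{6.2}$$

*Proof of Theorem 3.2.*

**1. A field with a sharp ridge.** Let $|d|$ be the distance to $\Gamma$. Near $\Gamma$ we give $d$ the sign for which $\nabla d=\nu$. It is $C^s$ in a fixed tube $|d|\le d_0$. Choose a smooth function $\omega$ supported in $[-1,1]$, with $\omega(t)=1-t^2$ for $|t|\le1/2$ and $0\le\omega\le3/4$ elsewhere.

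Let $\ell=Mh$, where $M\ge\max(1,8A')$ is fixed in step 2. Until then, constants do not depend on $M$. Set

$$z=\omega(d/\ell)\nabla d,\qquad f=\operatorname{div}z,\qquad B=J(v)-\int z\cdot Dv.$$

We have $\int z\cdot Du=J(u)$ and $1-|z|\ge\min(d^2/\ell^2,1/4)$. Therefore

$$\int\min(d^2/\ell^2,1/4)\,|Dv|\le B\le h^{2s-2}+\int ef. \tag{6.3}$$

Away from $\Gamma$ we have $De=Dv$, so (6.2) gives

$$\int_{\{|d|>\ell/4\}}|e|\le ChB+Ch^{2s-1}. \tag{6.4}$$

**2. Estimate of $B$.** With $k=\operatorname{div}\nabla d\in C^{s-2}$,

$$f=\ell^{-1}\omega'(d/\ell)+\omega(d/\ell)k.$$

In particular $\|f\|_1\le C$. The first term is $C\ell^{-2}$-Lipschitz and the second is bounded. By (6.1), $|f-P^*f|\le C(h\ell^{-2}+1)$ everywhere.

Suppose now $|d(x)|\le\ell/4$. Let $\pi$ be the Taylor polynomial of $k$ at $x$ of degree $s-3$, with $\pi=0$ if $s=2$. On $B(x,A'h)$,

$$f=\left[-2d/\ell^2+(1-d^2/\ell^2)\pi\right]+O(h^{s-2}).$$

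The bracket has $C^s$ norm $O(\ell^{-2})$. Since $s\le m$, (6.1) gives $|f-P^*f|(x)\le Ch^{s-2}$.

We write $\int ef=\int e(f-P^*f)+\int(Pe)f$. Then (6.3) and (6.4) give

$$B\le Ch^{2s-2}+Ch^{s-2}\|e\|_1+C(M^{-2}+h)B.$$

We fix $M$ large. For small $h$ the last term is absorbed, and

$$B\le Ch^{2s-2}+Ch^{s-2}\|e\|_1. \tag{6.5}$$

**3. The $L^1$ error.** For $w\in BV(0,2t)$, comparing $w(n)$ with $w(n+t)$ gives

$$\int_0^t|w|\le\int_t^{2t}|w|+\int_{(0,2t)}n\,|Dw|(dn).$$

A similar inequality is used in [17]. We apply it to $e$ along the normals, on each side of $\Gamma$, with $t=\ell/4$. By (6.3) and the Cauchy–Schwarz inequality, $\int_{\{|d|<\ell/2\}}|d|\,|Dv|\le C\ell\sqrt B$. Using (6.4) and $B\le2J(v)\le C$, we get

$$\|e\|_1\le Ch\sqrt B+Ch^{2s-1}.$$

With (6.5), this gives $\|e\|_1^2\le Ch^{2s}+Ch^s\|e\|_1$. Hence $\|e\|_1\le Ch^s$.

**4. The $L^2$ error.** Let $\bar v$ be the truncation of $v$ to $[\min u,\max u]$. Then $\|\bar v-u\|_2^2\le C\|e\|_1$. Testing $D\bar v$ against the fixed field $\omega(d/d_0)\nabla d$ gives $J(\bar v)\ge J(u)-C\|e\|_1$. By the coarea formula,

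$$J(v-\bar v)=J(v)-J(\bar v)\le h^{2s-2}+Ch^s\le Ch^s.$$

Since $\|v-\bar v\|_1\le\|e\|_1$, the embedding $BV\subset L^2$ gives $\|v-\bar v\|_2\le Ch^s$. Thus $\|e\|_2^2\le Ch^s$.

**5. Number of bits and lower bound.** Apart from the mean, only the $O(1/h)$ retained wavelets located along $\Gamma$ have nonzero coefficients. Each takes $O(\log(1/h))$ bits. All the constants above depend on $u$ only through $\|u\|_\infty$, the length of $\Gamma$, $d_0$ and the $C^s$ norm of $d$. They are therefore uniform on $\mathcal F_s$.

The lower bound is the usual entropy argument. Add to $g=1/4$ any subset of $n$ disjoint smooth bumps of width $1/n$ and height $cn^{-s}$. By the Varshamov–Gilbert bound, at least $2^{n/8}$ of these images differ pairwise in at least $n/8$ bumps. Their squared $L^2$ distances are at least $cn^{-s}$. For $n=8(R+2)$, two of them have the same code. □

## 7. Discussion.

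### 7.1. Straight edges.

A gain of a power of $\Delta$ requires some hypothesis on the directions of the edges, whatever the decoder. Let $u_t$ be the indicator of the strip $t<x_1<t+1/2$.

**PROPOSITION 7.1.** *Let $\Delta_0$ be small and $t=c\Delta_0/\log(1/\Delta_0)$, with $c$ small enough. For a set of steps $\Delta\in[\Delta_0,2\Delta_0]$ of measure at least $\Delta_0/2$, the images $u_0$ and $u_t$ have the same code. For these steps, every decoder has squared error at least $t/2$ on one of the two.*

The proof is in the appendix.

### 7.2. The role of smoothing.

The experiments of [24] favor a smoothed total variation for decompression because of staircasing. The same effect explains the condition $\mu>0$ in Theorem 3.1. Let $u$ be a cartoon equal to $x_1$ on the strip $1/4<x_1<3/4$. Choose $j$ with $\Delta/4<4^{-j}\le\Delta$, and set

$$v=u+\epsilon\,2^{-j}\sum_{1/3\le2^{-j}k\le2/3}\tilde\psi(2^jx_1-k).$$

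The modified coefficients pass from $0$ to $\epsilon4^{-j}$. For a small fixed $\epsilon$ we thus have $v\in K$. The function $v$ is still increasing across the strip, so $J(v)=J(u)$. Yet $\|v-u\|_2^2\ge c\Delta$ by the Riesz basis property. For $\mu=0$, condition (3.1) therefore gives no gain on such an image.

### 7.3. Computation.

Problem (1.1) can be replaced by a finite-dimensional one. Let $V_n$ be the span of $1$ and of the $\tilde\psi_\lambda$ of level at most $n$.

**PROPOSITION 7.2.** *Let $u$ be a cartoon and $2^{-n}\le\Delta^4$. Then $K\cap V_n$ contains an image $v$ with $J_\mu(v)\le J_\mu(u)+C\Delta^{3/2}$.*

The proof is in the appendix. Any $\Delta/2$-solution of (1.1) restricted to $V_n$ thus satisfies the energy conditions of Theorem 3.1. In wavelet coordinates, this is a convex problem on a box whose dimension is polynomial in $1/\Delta$. It has the form treated in [20, 24]. We have not analyzed the further replacement of $J_\mu$ by finite differences on a pixel grid.

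## 8. Conclusion.

For cartoons with curved edges, a wavelet code with a single step determines the image to a higher order than the standard decoder achieves. Minimizing the smoothed total variation recovers a power of $\Delta$. For piecewise constant images with disjoint closed $C^s$ edges, $2\le s\le m$, a truncated code and the total variation reach the optimal rate up to a logarithm.

These results are asymptotic and concern the continuous model. We do not claim that the exponents of Theorem 3.1 are sharp, and finding the best ones remains open.

## 9. Appendix.

### 9.1. Proof of Lemma 4.2.

We expand $e$ in the basis $\tilde\psi_\lambda$. The mean contributes at most $2\Delta$ to $e*\chi_\rho$. A level with $2^{-j}\ge\rho$ contributes at most $C\Delta2^j$. At a finer level, $O(4^j\rho^2)$ terms are nonzero at a given point. Each is at most $C\Delta8^{-j}\rho^{-4}$ by the two vanishing moments, so the level contributes at most $C\Delta2^{-j}\rho^{-2}$. Summing over $j$ gives (4.1).

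For $t\ge C_0\Delta$ let $\rho=C_0\Delta/t$, so that $|e*\chi_\rho|\le t$. Set

$$f_t=\operatorname{sgn}(e_2)\min\big((|e_2|-t)_+,100t\big),\qquad g_t=|e_1|\mathbf 1_{\{|e_1|>t\}}+|e_2|\mathbf 1_{\{|e_2|>100t\}}.$$

Then $|e-f_t|\le2t+g_t$, and so $|f_t*\chi_\rho|\le3t+g_t*\chi_\rho$. Where $|e_2|>5t$ we have $|f_t|\ge4t$, hence $t\le|f_t-f_t*\chi_\rho|+g_t*\chi_\rho$. Integrating in $x$,

$$t\,|\{|e_2|>5t\}|\le\frac{C_0\Delta}tJ(f_t)+\int g_t.$$

The coarea formula gives $\int_0^\infty J(f_t)\,dt/t=\log(101)J(e_2)$. We integrate in $t$, bounding the left side by $t$ when $t<C_0\Delta$. This yields

$$\frac{\|e_2\|_2^2}{50}\le\frac{C_0^2\Delta^2}2+C_0\log(101)\,\Delta J(e_2)+\|e_1\|_2^2+\frac{\|e_2\|_2^2}{100}.$$

Inequality (4.2) follows. □

### 9.2. Proof of Proposition 7.1.

The two images have the same mean. Their other coefficients vanish except for the type $\Psi^1$, and those do not depend on $k_2$. Beyond the first $O(\log(1/\Delta_0))$ levels, all lie in the central cell. At each remaining level, the coefficients of $u_0$ and $u_t$ differ for $O(1)$ values of $k_1$, and by at most $t'=Ct\le\Delta_0/4$.

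Consider an interval $[x,x+t']$, and suppose that it contains the threshold $(a+k)\Delta$ for some $\Delta\in[\Delta_0,2\Delta_0]$. Then $x\ge\Delta_0/4$ and $x/(2\Delta_0)\le a+k\le2x/\Delta_0$. For each such $k$, the corresponding steps have measure at most $t'/(a+k)$. The sum over $k$ is $O(t')$. Negative thresholds are symmetric.

The steps for which the codes differ thus have measure at most $Ct\log(1/\Delta_0)\le\Delta_0/2$. The last claim follows from $\|u_t-u_0\|_2^2=2t$. □

### 9.3. Proof of Proposition 7.2.

Choose $j_0$ with $2^{j_0}\le C/\Delta$ such that every function bounded by $\|u\|_\infty$ has coefficients smaller than $\Delta/2$ in modulus at the levels $j>j_0$. Let $w=u*\chi_\epsilon$ with $\epsilon=\Delta^{5/2}$. Then

$$J_\mu(w)\le J_\mu(u),\qquad\|u-w\|_1\le C\epsilon,\qquad\|\nabla^2w\|_1\le C/\epsilon.$$

Let $v\in V_n$ have the mean and the coefficients of $u$ up to level $j_0$, and the coefficients of $w$ for $j_0<j\le n$. Then $v\in K$.

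At level $j$ we have $\sum|c_\lambda(u-w)|\le C2^j\epsilon$. The two vanishing moments also give $\sum|c_\lambda(w)|\le C2^{-j}/\epsilon$. Since $J(\tilde\psi_\lambda)\le C$,

$$J(v-w)\le C\left(2^{j_0}\epsilon+2^{-n}/\epsilon\right)\le C\Delta^{3/2}.$$

We conclude with $J_\mu(v)\le J_\mu(w)+J(v-w)$. □
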